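# A SHORT PROOF OF THE CORRECTED BAI–NG THEOREM ON THE NUMBER OF FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai and Ng (2002) stated that, under their Assumptions A–D, penalized principal components select the number of factors consistently whenever the penalty satisfies $g\to0$ and $\min(N,T)\,g\to\infty$. This is false without a further condition, and we give counterexamples. Under A–D, the conclusion holds for all such penalties if and only if the squared spectral norm of the error matrix is $O_p(N+T)$. Sufficiency follows in a few lines from Pythagoras' theorem and a dimension count. A short self-contained argument verifies the norm condition for bounded linear filters of independent, centered innovations with bounded fourth moments. With A–D alone, a vanishing nonrandom penalty is consistent in every model exactly when $\min(\sqrt N,\sqrt T)\,g\to\infty$. The true and maximal numbers of factors are fixed, and $N$ and $T$ may grow at arbitrary rates.

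JEL Classification: C13, C33, C38

## 1 Introduction

Large panels of asset returns and macroeconomic series are routinely summarized by a few principal components. How many to keep is often decided by the criteria of Bai and Ng (2002), hereafter BN.[^1] Their main result, Theorem 2, asserts consistency under four assumptions, labelled A–D, for every penalty that vanishes more slowly than $1/\min(N,T)$. Their argument passes through a convergence rate for the estimated factors and four lemmas. This paper gives a much shorter one.

The theorem cannot be proved exactly as printed, because it is false. Section 5 exhibits models that satisfy A–D and in which all three of BN's $PC_p$ criteria select too many factors with probability tending to one. We therefore prove the theorem in every model in which it is true. Given A–D, these are exactly the models whose $T\times N$ error matrix $e$ has spectral norm $O_p(\sqrt{N+T})$. We also determine which vanishing nonrandom penalties are valid under A–D with nothing added.

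Several earlier papers are close to this one. The gap in BN's proof is known: Bai and Ng (2006) repaired it by adding a bound on the largest eigenvalue of $ee'$.[^2] Amengual and Watson (2007) also work with stronger conditions on the errors. Norm bounds of this kind, or structures that imply them, appear in Onatski (2010), Ahn and Horenstein (2013) and Moon and Weidner (2015). Bai and Ng (2020) simplified the theory under higher level assumptions, still by way of rotation matrices.

The shortest earlier route that we know has three steps. First, the Eckart–Young theorem turns the criterion into a threshold on singular values. Second, Weyl's inequality locates those singular values. For these steps see Bunea, She and Wegkamp (2011) and Chen, Dong and Chan (2013) in reduced rank regression, and Barigozzi and Cho (2020) for the threshold reading of BN's criteria. Third, a random matrix theorem, such as that of Yin, Bai and Krishnaiah (1988) or Latała (2005), bounds the norm of the errors.

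The present proof uses none of these theorems. In place of the first two steps, we note that the selected factor space cannot be improved by adding or deleting one direction, and then count dimensions. The resulting finite sample condition is the one that the singular value argument gives, and the count is the one behind the Courant–Fischer theorem. The saving comes from applying it directly to the minimizer. In place of the third step, we prove the norm bound from Chebyshev's inequality and the Sherman–Morrison formula. This uses the barrier method of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) adapted to random matrices. They move the barrier by random amounts and need more than four moments for independent entries. We cap the potential, after which a constant step and four moments suffice. We have not seen this shortcut, the necessity result or the counterexamples elsewhere, although it is well known that weak factors can lead to overestimation.

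Section 2 gives the notation and assumptions. Section 3 describes the estimated factor space, and Section 4 states the results on the number of factors. The counterexamples are in Section 5, and Section 6 concludes. Proofs are collected in the Appendix.

[^1]: Theorem and lemma numbers refer to the working paper version dated January 31, 2000.

[^2]: This unpublished note is described from memory. No proof below depends on it.

## 2 Preliminaries

The data follow $X_{it}=\lambda_i'F_t+e_{it}$ for $i\le N$ and $t\le T$, or

$$X=F\Lambda'+e,\tag{1}$$

where $X$ and $e$ are $T\times N$, $F$ is $T\times r$ and $\Lambda$ is $N\times r$. The integers $0\le r<kmax$ are fixed, and $\min(N,T)>kmax$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal F$ for the column space of $F$. Let $C_{NT}=\min(\sqrt N,\sqrt T)$. All limits and $O_p$ statements refer to $C_{NT}\to\infty$.

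The first four assumptions are those of BN. The constant $M$ does not depend on $N$ or $T$.

**Assumption A: Factors.** $E\|F_t\|^4<\infty$, and $F'F/T$ converges in probability to a positive definite matrix.

**Assumption B: Loadings.** The $\lambda_i$ are nonrandom, $\|\lambda_i\|\le\bar\lambda$, and $\Lambda'\Lambda/N$ converges to a positive definite matrix.

**Assumption C: Moments of the errors.**

1. $Ee_{it}=0$ and $E|e_{it}|^8\le M$.
2. $\gamma_N(s,t)=N^{-1}\sum_iE(e_{is}e_{it})$ satisfies $\gamma_N(s,s)\le M$ and $\sum_{s,t}|\gamma_N(s,t)|\le MT$.
3. $|E(e_{it}e_{jt})|\le|\tau_{ij}|$ for all $t$, where $\sum_{i,j}|\tau_{ij}|\le MN$.
4. $\sum_{i,j,s,t}|E(e_{it}e_{js})|\le MNT$.
5. $E\big|N^{-1/2}\sum_i[e_{is}e_{it}-E(e_{is}e_{it})]\big|^4\le M$ for all $s,t$.

**Assumption D: Factors and errors.** $E\|F'e\|_F^2\le MNT$.

**Assumption E: Norm of the errors.** $\|e\|^2=O_p(N+T)$.

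Assumption E is the missing condition. Theorem 2 shows that it cannot be avoided, and Theorem 3 derives it from primitive conditions.

Two numbers measure the noise and the signal:

$$\rho=\frac{\|e\|}{\sqrt{NT}},\qquad \mu=\min_{u\in\mathcal F,\ \|u\|=1}\frac{\|\Lambda F'u\|}{\sqrt{NT}},$$

with $\mu=\infty$ if $r=0$. Assumption E says that $C_{NT}\,\rho=O_p(1)$. When $F$ has rank $r$, we have $\mu^2\ge\lambda_{\min}(F'F/T)\,\lambda_{\min}(\Lambda'\Lambda/N)$. Hence A and B give a constant $\mu_0>0$ such that

$$\operatorname{Prob}\big[\operatorname{rank}F=\operatorname{rank}\Lambda=r,\ \ \mu\ge\mu_0\big]\to1.\tag{2}$$

## 3 Estimating the common factors

The fit of a set of candidate factors depends only on the subspace $S\subset\mathbb R^T$ that they span. If $P_S$ is the orthogonal projection on $S$, the mean squared residual is

$$V(S)=\frac{\|(I-P_S)X\|_F^2}{NT}.$$

The principal components estimator with $k$ factors is the least squares estimator, so its mean squared residual is $V(k)=\min_{\dim S=k}V(S)$. Given a penalty $g=g(N,T)\ge0$, BN's estimator $\hat k$ minimizes

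$$IC(k)=V(k)+kg,\qquad 0\le k\le kmax.$$

Ties may be broken in any way. Let $\hat S$ be a subspace of dimension $\hat k$ that attains $V(\hat k)$. Then $\hat S$ minimizes $V(S)+g\dim S$ over all subspaces of dimension at most $kmax$.

For a unit vector $u\in\mathbb R^T$, put $q(u)=\|X'u\|/\sqrt{NT}$. The following lemma is all that we need to know about the estimated factors.

**Lemma 1** *(a) Every unit vector $u\in\hat S$ has $q(u)\ge\sqrt g$. (b) If $\hat k<kmax$, every unit vector $u\perp\hat S$ has $q(u)\le\sqrt g$.*

## 4 Estimating the number of factors

We begin with a statement that involves no probability.

**Theorem 1** *If $F$ has rank $r$ and $\rho<\sqrt g<\mu-\rho$, then $\hat k=r$.*

The reason is simple. A space that is too large contains a direction orthogonal to the true factors, and that direction is not worth its penalty. A space that is too small is orthogonal to some true factor direction, which is worth more than its penalty.

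BN's conditions on the penalty are

$$\text{(i) } g\to0,\qquad\qquad\text{(ii) } C_{NT}^2\,g\to\infty.$$

For a data dependent penalty, these limits are understood in probability. We call $\hat k$ consistent if $\operatorname{Prob}[\hat k=r]\to1$.

**Theorem 2** *Suppose that Assumptions A and B hold.*

*(a) Under Assumption E, $\hat k$ is consistent for every penalty satisfying (i) and (ii).*

*(b) Under Assumptions C and D, if $\hat k$ is consistent for every nonrandom penalty satisfying (i) and (ii), then Assumption E holds.*

*(c) Under Assumption C, with or without E, $\hat k$ is consistent for every penalty satisfying (i) and $C_{NT}\,g\to\infty$.*

Part (a) is the corrected BN theorem. By part (b), it covers every model satisfying A–D in which the printed conclusion is true. The next result supplies primitive conditions.

**Theorem 3** *Let $e=\sum_jA_jZ_jB_j$, a finite or countable sum, where the matrices $A_j,B_j$ are nonrandom and $\sum_j\|A_j\|\|B_j\|\le M$. Suppose that each $Z_j$ has at most $M(N+T)$ rows and at most $M(N+T)$ columns, and that its entries are independent with mean zero and fourth moments at most $M$. Then Assumption E holds.*

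Different $Z_j$ may depend on one another, and on the factors, in any way. The theorem covers independent heteroskedastic errors, and hence all of BN's simulation designs in the working paper. It covers $e=AZB$ with $\|A\|$ and $\|B\|$ bounded, which allows correlation in both dimensions. It also covers moving averages $e_{it}=\sum_{j\ge0}a_{ij}\xi_{i,t-j}$ of such innovations when $\sum_j\sup_i|a_{ij}|<\infty$: take $A_j=I$, $Z_j=(\xi_{i,t-j})_{t,i}$ and $B_j=\operatorname{diag}(a_{1j},\dots,a_{Nj})$.

BN's three $PC_p$ criteria use $g=\hat\sigma^2h$, where $\hat\sigma^2=V(kmax)$ and $h$ is one of

$$\frac{N+T}{NT}\ln\frac{NT}{N+T},\qquad\frac{N+T}{NT}\ln C_{NT}^2,\qquad\frac{\ln C_{NT}^2}{C_{NT}^2}.$$

Each choice satisfies

$$\ln(C_{NT}^2/2)\le C_{NT}^2\,h\le2\ln C_{NT}^2.\tag{3}$$

**Corollary 1** *Suppose that A, B and E hold, and that $\|e\|_F^2/(NT)$ exceeds some positive constant with probability tending to one. Then the three $PC_p$ criteria are consistent.*

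## 5 Counterexamples

Let the $F_t$ be independent $N(0,I_r)$ vectors, and let $\lambda_i$ run cyclically through the coordinate vectors of $\mathbb R^r$. Let $\alpha_i$, $\beta_t$ and $\varepsilon_{it}$ be independent fair $\pm1$ signs, independent of the factors. Fix $a>0$ and consider two designs.

*Design 1.* $e_{it}=a\,\alpha_i\beta_t$ if $i$ is a perfect square, and $e_{it}=a\,\varepsilon_{it}$ otherwise.

*Design 2.* $e_{it}=a\,\alpha_i$ if $t$ is a perfect square, and $e_{it}=a\,\varepsilon_{it}$ otherwise.

In Design 1 the errors are bounded, homoskedastic, stationary in time, and uncorrelated across both units and dates.

**Theorem 4** *Both designs satisfy Assumptions A–D. Let $N,T\to\infty$, with $N\le T$ in Design 1 and $T\le N$ in Design 2. If $\operatorname{Prob}[C_{NT}\,g\le a^2/8]\to1$, then $\operatorname{Prob}[\hat k>r]\to1$. In particular, this conclusion holds for the three $PC_p$ criteria.*

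For example, $g=C_{NT}^{-3/2}$ satisfies (i) and (ii) but is inconsistent in both designs. The rate in Theorem 2(c) is therefore the right one for BN's assumptions, in the following sense.

**Corollary 2** *A nonrandom penalty with $g\to0$ is consistent in every model satisfying A–D if and only if $C_{NT}\,g\to\infty$.*

The original argument fails in BN's Lemma 4. With $S$ the span of $k\ge r$ estimated factors, that proof writes the leading term of $V(S)-V(\mathcal F)$ as $\operatorname{tr}[e'(P_S-P_{\mathcal F})e]/(NT)$. The correct sign is the opposite one. Once the sign is corrected, the inequality $V(S)\le V(\mathcal F)$ gives no upper bound on $\operatorname{tr}(e'P_Se)$.

## 6 Concluding Remarks

Consistent selection rests on one comparison: the square root of the penalty should exceed the noise level $\rho$ and stay below $\mu-\rho$. No convergence rate for the estimated factors is needed. BN's moment conditions give $\rho^2=O_p(C_{NT}^{-1})$ and no more, whereas their full range of penalties requires $\rho^2=O_p(C_{NT}^{-2})$. The stronger bound holds for the linear error processes of Theorem 3, and for these BN's conditions (i) and (ii) are valid as stated.

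## Appendix

The first three proofs establish the corrected theorem.

**Proof of Lemma 1** If a unit vector $u$ is orthogonal to $S$, Pythagoras' theorem gives

$$V(S)-V(S\oplus\mathbb Ru)=q(u)^2.$$

Deleting a direction $u$ from $\hat S$ therefore changes the criterion by $q(u)^2-g$. Adding a direction $u\perp\hat S$, which is allowed when $\hat k<kmax$, changes it by $g-q(u)^2$. Neither change can be negative. ∎

**Proof of Theorem 1** If $\hat k>r$, then $\dim\hat S>\dim\mathcal F$, so $\hat S$ contains a unit vector $u\perp\mathcal F$. For this vector $X'u=e'u$, and Lemma 1(a) gives $\sqrt g\le q(u)\le\rho$.

If $\hat k<r$, then $\mathcal F$ contains a unit vector $u\perp\hat S$. Since $X'u=\Lambda F'u+e'u$, Lemma 1(b) gives $\sqrt g\ge q(u)\ge\mu-\rho$.

Both conclusions contradict the hypothesis. ∎

**Proof of Theorem 2(a)** By E and (ii), $\rho<\sqrt g$ with probability tending to one. By (2) and (i), $F$ has rank $r$ and $2\sqrt g<\mu$ with probability tending to one. Theorem 1 applies on the intersection of these events. ∎

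Theorem 3 rests on the next lemma.

**Lemma 2** *Let $Z$ be an $m\times n$ matrix whose entries are independent, with mean zero and fourth moments at most one. Then for every $x>0$,*

$$\operatorname{Prob}\big[\|Z\|^2\ge10n+x\big]\le4m/x.$$

*Consequently $E\|Z\|\le4(\sqrt m+\sqrt n)$.*

**Proof** For a column $z$ of $Z$ and a nonrandom positive semidefinite $G$, independence gives $E\,z'Gz\le\operatorname{tr}G$ and

$$\operatorname{Var}(z'Gz)=\sum_tG_{tt}^2\operatorname{Var}(z_t^2)+2\sum_{s\ne t}G_{st}^2\,Ez_s^2\,Ez_t^2\le2\operatorname{tr}G^2.$$

For a symmetric matrix $A$, define $\phi(A)=\min(\operatorname{tr}A^{-1},1/4)$ if $A$ is positive definite, and $\phi(A)=1/4$ otherwise. We claim that for nonrandom $A$,

$$E\,\phi(A+10I-zz')\le\phi(A).\tag{4}$$

This is trivial if $\phi(A)=1/4$. Otherwise put $G=(A+10I)^{-1}$. Applying $(y+10)^{-1}+10(y+10)^{-2}\le y^{-1}$ to each eigenvalue $y>0$ of $A$ gives

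$$\operatorname{tr}G+10\operatorname{tr}G^2\le\phi(A)<1/4.$$

If $z'Gz\le1/2$, then $G^{-1}-zz'$ is positive definite, with inverse $G+Gzz'G/(1-z'Gz)$. Hence in all cases

$$\phi(G^{-1}-zz')\le\operatorname{tr}G+2z'G^2z+\tfrac14\,\mathbf 1\{z'Gz>1/2\}.$$

Since $E\,z'Gz<1/4$, Chebyshev's inequality gives $\operatorname{Prob}[z'Gz>1/2]\le32\operatorname{tr}G^2$. The right side above thus has mean at most $\operatorname{tr}G+(2+8)\operatorname{tr}G^2\le\phi(A)$, which proves (4).

Start from $A=xI$ and apply (4) to each column in turn, conditionally on the earlier columns. This yields

$$E\,\phi\big((x+10n)I-ZZ'\big)\le\phi(xI)\le m/x.$$

The variable on the left is nonnegative and equals $1/4$ when $\|Z\|^2\ge10n+x$, so the tail bound follows. Finally,

$$E\|Z\|\le\sqrt{10n}+\int_0^\infty\min(1,4m/y^2)\,dy=\sqrt{10n}+4\sqrt m.\qquad∎$$

**Proof of Theorem 3** Lemma 2, applied to $M^{-1/4}Z_j$, gives $E\|Z_j\|\le8M^{3/4}\sqrt{N+T}$. Therefore

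$$E\|e\|\le\sum_j\|A_j\|\|B_j\|\,E\|Z_j\|\le8M^{7/4}\sqrt{N+T},$$

and Markov's inequality gives Assumption E. ∎

**Proof of Corollary 1** Let $S$ attain $V(kmax)$. The space $S+\mathcal F$ has dimension at most $kmax+r$, and projecting it out removes $F\Lambda'$. Thus

$$\frac{\|e\|_F^2}{NT}-(kmax+r)\rho^2\le V(S+\mathcal F)\le\hat\sigma^2\le V(\mathcal F)\le\frac{\|e\|_F^2}{NT}\le C_{NT}^2\,\rho^2.\tag{5}$$

By E and the hypothesis, $\hat\sigma^2$ and $1/\hat\sigma^2$ are both $O_p(1)$. By (3), $g=\hat\sigma^2h$ satisfies (i) and (ii), and Theorem 2(a) applies. ∎

The remaining proofs concern what happens without Assumption E.

**Proof of Theorem 2(c)** We use the same moment calculation as Bai and Ng (2020, Lemma 1). Bounding the spectral norm of $ee'$ by its Frobenius norm gives

$$\rho^4\le T^{-2}\sum_{s,t}\Big(N^{-1}\sum_ie_{is}e_{it}\Big)^2.$$

The $(s,t)$ term has mean at most $\gamma_N(s,t)^2+\sqrt M/N$ by C5. Also $|\gamma_N(s,t)|\le M$ by C2 and the Cauchy–Schwarz inequality. Using C2 again,

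$$E\rho^4\le M^2/T+\sqrt M/N,$$

so $\rho^2=O_p(C_{NT}^{-1})$. Since $C_{NT}\,g\to\infty$, we have $\rho<\sqrt g$ with probability tending to one. Conclude as in part (a). ∎

**Lemma 3** *Suppose that A–D hold, and let $\bar g$ be a nonrandom sequence satisfying (i) and (ii). Then for any penalty $g$,*

$$\operatorname{Prob}\big[\,g\le\bar g,\ \ \rho\ge2\sqrt{\bar g},\ \ \hat k\le r\,\big]\to0.$$

**Proof** Let $P_F$ and $P_\Lambda$ be the projections on the column spaces of $F$ and $\Lambda$, and put

$$\tilde e=(I-P_F)\,e\,(I-P_\Lambda),\qquad\delta=\|e-\tilde e\|/\sqrt{NT}.$$

Assumptions B and C3 give $E\|e\Lambda\|_F^2\le\bar\lambda^2MNT$. Together with A, B and D, this shows that

$$\|e-\tilde e\|\le\|P_Fe\|+\|eP_\Lambda\|\le\frac{\|F'e\|_F}{\lambda_{\min}(F'F)^{1/2}}+\frac{\|e\Lambda\|_F}{\lambda_{\min}(\Lambda'\Lambda)^{1/2}}=O_p(\sqrt N+\sqrt T).$$

(If $r=0$, then $\tilde e=e$.) Thus $\delta=O_p(C_{NT}^{-1})$. By (2), (i) and (ii), with probability tending to one, $F$ has rank $r$, $\mu\ge2\sqrt{\bar g}$ and $\delta<\frac12\sqrt{\bar g}$. We show that the three inequalities in the lemma cannot all hold on this event.

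Suppose they do. Then $\|\tilde e\|/\sqrt{NT}\ge\rho-\delta>\frac32\sqrt{\bar g}$. Choose a unit vector $w$ in the column space of $\tilde e$ with $\|\tilde e'w\|=\|\tilde e\|$. It is orthogonal to $\mathcal F$. The space $\mathcal F\oplus\mathbb Rw$ has dimension $r+1>\hat k$, so it contains a unit vector $u=f+bw$ orthogonal to $\hat S$, where $f\in\mathcal F$ and $\|f\|^2+b^2=1$. Now

$$(F\Lambda'+\tilde e)'u=\Lambda F'f+b\,\tilde e'w.$$

The two terms on the right are orthogonal, because $\tilde e\Lambda=0$. Therefore

$$q(u)\ge\min\big(\mu,\ \|\tilde e\|/\sqrt{NT}\big)-\delta>\sqrt{\bar g}\ge\sqrt g.$$

Since $\hat k\le r<kmax$, this contradicts Lemma 1(b). ∎

**Proof of Theorem 2(b)** Suppose that E fails. Then there are $\eta>0$ and distinct pairs $(N_j,T_j)$, $j\ge1$, at which

$$C_{NT}\ge j^2\qquad\text{and}\qquad\operatorname{Prob}[C_{NT}\,\rho\ge2j]>\eta.$$

Put $g=j^2/C_{NT}^2$ at the $j$th pair, and $g=1/C_{NT}$ at all other pairs. This penalty satisfies (i) and (ii). Along the chosen pairs, $\operatorname{Prob}[\rho\ge2\sqrt g]>\eta$. Lemma 3 with $\bar g=g$ then gives $\liminf_j\operatorname{Prob}[\hat k>r]\ge\eta$, so $\hat k$ is not consistent. ∎

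**Proof of Theorem 4** Assumptions A, B and C1 are immediate. The $F_t$ are independent, centered and independent of $e$, so $E\|F'e\|_F^2=ra^2NT$, which gives D. In checking C2–C5 we may take $a=1$. We use the fact that a sum of $n$ independent fair signs has fourth moment at most $3n^2$.

In Design 1, $E(e_{it}e_{js})$ is one if $(i,t)=(j,s)$ and zero otherwise, so C2–C4 hold. The centered sum in C5 vanishes if $s=t$. If $s\ne t$, it equals $\lfloor\sqrt N\rfloor\beta_s\beta_t$ plus a sum of at most $N$ independent signs. Hence C5 holds with $M=8(1+3)$.

In Design 2 the units are independent, so C3 holds. The product $e_{is}e_{it}$ is identically one if $s=t$ or if both dates are squares. There are at most $2T$ such pairs $(s,t)$. For every other pair the product is a fair sign. This gives C2 and C4. The centered sum in C5 is either zero or a sum of $N$ independent signs, so C5 holds as well.

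Now let $a$ be arbitrary. In Design 1, the columns of $e$ indexed by squares form a rank one matrix with squared norm $a^2T\lfloor\sqrt N\rfloor$. In Design 2, the rows indexed by squares form one with squared norm $a^2N\lfloor\sqrt T\rfloor$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, in the stated ranges of $N$ and $T$ we obtain

$$\rho^2\ge\frac{a^2}{2C_{NT}}.$$

Take $\bar g=a^2/(8C_{NT})$. This sequence satisfies (i) and (ii), and $\rho\ge2\sqrt{\bar g}$. By hypothesis $\operatorname{Prob}[g\le\bar g]\to1$, so Lemma 3 gives $\operatorname{Prob}[\hat k\le r]\to0$.

For the $PC_p$ criteria, the upper bounds in (5) hold in any model and give $\hat\sigma^2\le\|e\|_F^2/(NT)=a^2$. By (3), $C_{NT}\,g\le2a^2\ln(C_{NT}^2)/C_{NT}\to0$, so the hypothesis on $g$ is met. ∎

**Proof of Corollary 2** Sufficiency is Theorem 2(c). If $C_{NT}\,g$ does not tend to infinity, it is bounded by some $K>0$ along a sequence with $N,T\to\infty$. Pass to a subsequence on which either $N\le T$ throughout or $T\le N$ throughout. Theorem 4, applied to the corresponding design with $a^2=8K$, shows that $\hat k$ is not consistent. ∎
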